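# Short and Sharp Error Bounds for Smooth Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) can be smoothed by regularizing the transportation plan or by relaxing its marginal constraints. Blondel, Seguy and Rolet (2018) bounded the error caused by each approach. However, their analysis of the relaxed problems requires strong duality and two auxiliary linear programs. In this paper, we prove both of their theorems at full strength, without duality or a rounding procedure. The key step consists in taking a minimizer of a $1$-norm penalized cost and changing one of its entries. For the relaxed problems, this shorter argument also gives smaller constants, which do not depend on the marginals and are attained.

## 1 Introduction

Discrete OT is a linear program (LP), and in practice it is often replaced by a smooth problem governed by a parameter $\gamma>0$. It is then important to know how far the optimal value moves. The main theoretical result of Blondel et al. (2018) answers this question in two parts. Their Theorem 1 treats entropic and squared $2$-norm regularization of the plan. Their Theorem 2 treats squared Euclidean penalties on one or both marginals.

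Most of the difficulty lies in the second part. Its proof dualizes the relaxed problems and reduces the claim to bounding optimal dual variables. Each of the two required bounds is cast as another LP, which is dualized in turn and supplied with a feasible point. The resulting constants blow up when an entry of a marginal approaches zero.

**Our contributions.** We give self-contained proofs of both parts.

We first show, by two single-entry perturbations, that a $1$-norm penalty on the marginals leaves the OT value unchanged (§3). Theorem 2 follows by completing a square, with improved constants that are sharp (§4). Exact penalties for OT are known, and our contribution is the elementary route to the theorem. We compare it with the shortest alternatives we know in §5.

We also prove Theorem 1 by one computation that covers both regularizations (§4). The gain here is more modest, since the original proof is already short. We replace its two separate lemmas and remove its reliance on outside results.

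**Notation.** A matrix $T$ has entries $t_{i,j}$, and $T\ge0$ is meant entrywise. Its *mass* is $|T|:=\sum_{i,j}t_{i,j}$. A *line* of $T$ is a row or a column. We write $\triangle^m$ for the set of probability vectors in $\mathbb R^m$, $\|\cdot\|$ for the Euclidean norm and $\boldsymbol a^{-1}$ for the entrywise inverse. The entropy is $H(\boldsymbol a):=-\sum_i a_i\log a_i$, with $0\log0=0$.

## 2 Background

**Optimal transport.** As in Blondel et al. (2018), we fix $\boldsymbol a\in\triangle^m$ and $\boldsymbol b\in\triangle^n$ with positive entries, and a cost matrix $C\in\mathbb R_+^{m\times n}$. We set $M:=\|C\|_\infty=\max_{i,j}c_{i,j}$. The *residual* of a matrix $T$ is the vector

$$
\boldsymbol e(T):=(T\mathbf 1_n-\boldsymbol a,\;T^\top\mathbf 1_m-\boldsymbol b)\in\mathbb R^{m+n},
$$

which has one coordinate per line. A line is *overfull* if its coordinate is positive and *underfull* if it is negative. The transportation plans and the OT value are

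$$
\mathcal U(\boldsymbol a,\boldsymbol b):=\{T\ge0:\boldsymbol e(T)=\mathbf 0\},\qquad
\mathrm{OT}(\boldsymbol a,\boldsymbol b):=\min_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}\langle T,C\rangle .
$$

**Smoothed formulations.** The two theorems concern the following problems.

**Definition 1** (Regularized primal)

$$
\mathrm{OT}_\Omega(\boldsymbol a,\boldsymbol b):=\min_{T\in\mathcal U(\boldsymbol a,\boldsymbol b)}\langle T,C\rangle+\gamma\sum_{i,j}\varphi(t_{i,j}),
$$

where $\varphi(t)=t\log t$ for negative entropy and $\varphi(t)=t^2/2$ for the squared $2$-norm.

**Definition 2** (Relaxed and semi-relaxed primals)

$$
\mathrm{ROT}_\Phi(\boldsymbol a,\boldsymbol b):=\min_{T\ge0}\;\langle T,C\rangle+\frac1{4\gamma}\|\boldsymbol e(T)\|^2,
$$

$$
\widetilde{\mathrm{ROT}}_\Phi(\boldsymbol a,\boldsymbol b):=\min_{T\ge0,\;T^\top\mathbf 1_m=\boldsymbol b}\;\langle T,C\rangle+\frac1{2\gamma}\|T\mathbf 1_n-\boldsymbol a\|^2 .
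$$

These are the problems of Blondel et al. for $\Phi(\boldsymbol x,\boldsymbol y)=\frac1{2\gamma}\|\boldsymbol x-\boldsymbol y\|^2$. The first applies $\frac12\Phi$ to each marginal, and the second applies $\Phi$ to the row marginal.

## 3 Penalized primal ↔ Constrained primal

A quadratic penalty is too weak near zero to enforce the marginal constraints. A $1$-norm penalty of sufficient weight does enforce them, and this is the only fact about OT that Theorem 2 needs.

**Lemma 1** (Exact $1$-norm penalty). *Every matrix $T\ge0$, of any mass, satisfies*

$$
\mathrm{OT}(\boldsymbol a,\boldsymbol b)\le\langle T,C\rangle+\frac M2\|\boldsymbol e(T)\|_1. \tag{1}
$$

The proof is in Appendix A.1. Intuitively, each entry lies on exactly two lines. Removing mass from an overfull line never hurts, because that line saves at least as much penalty as the crossing line can incur. Adding mass where two underfull lines cross saves the penalty twice, which pays for any transport cost.

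## 4 Theoretical bounds

**Regularized primal.** We keep the numbering of Blondel et al. (2018). The first theorem is unchanged.

**Theorem 1** (Error of the regularized primal). *We have*

$$
\gamma L\le\mathrm{OT}_\Omega(\boldsymbol a,\boldsymbol b)-\mathrm{OT}(\boldsymbol a,\boldsymbol b)\le\gamma U,
$$

*with the following constants.*

| | Negative entropy | Squared $2$-norm |
|---|---|---|
| $L$ | $-H(\boldsymbol a)-H(\boldsymbol b)$ | $\frac12\sum_{i,j}\left(\frac{a_i}n+\frac{b_j}m-\frac1{mn}\right)^2$ |
| $U$ | $-\max\{H(\boldsymbol a),H(\boldsymbol b)\}$ | $\frac12\min\{\Vert\boldsymbol a\Vert^2,\Vert\boldsymbol b\Vert^2\}$ |

We prove it in Appendix A.2.

**Relaxed primals.** We obtain the second theorem in a stronger form.

**Theorem 2** (Error of the relaxed primals). *We have*

$$
0\le\mathrm{OT}(\boldsymbol a,\boldsymbol b)-\mathrm{ROT}_\Phi(\boldsymbol a,\boldsymbol b)\le\frac{\gamma(m+n)M^2}{4}, \tag{2}
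$$

$$
0\le\mathrm{OT}(\boldsymbol a,\boldsymbol b)-\widetilde{\mathrm{ROT}}_\Phi(\boldsymbol a,\boldsymbol b)\le\frac{\gamma mM^2}{8}. \tag{3}
$$

We prove it in Appendix A.3.

**Recovering the original constants.** In place of the right-hand sides of (2) and (3), Blondel et al. have

$$
\gamma M^2\min\{\nu_1+n,\nu_2+m\}^2\qquad\text{and}\qquad 2\gamma M^2\|\boldsymbol a^{-1}\|_\infty^2,
$$

where

$$
\begin{aligned}
\nu_1&=\max\{(2+n/m)\|\boldsymbol a^{-1}\|_\infty,\;\|\boldsymbol b^{-1}\|_\infty\},\\
\nu_2&=\max\{\|\boldsymbol a^{-1}\|_\infty,\;(2+m/n)\|\boldsymbol b^{-1}\|_\infty\}.
\end{aligned}
$$

Since $\|\boldsymbol a^{-1}\|_\infty\ge m$ and $\|\boldsymbol b^{-1}\|_\infty\ge n$, both $\nu_1+n$ and $\nu_2+m$ are at least $2(m+n)$. Their bounds are therefore at least $4\gamma(m+n)^2M^2$ and $2\gamma m^2M^2$. Hence (2) and (3) imply their theorem, and improve it by factors of at least $16(m+n)$ and $16m$.

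**Sharpness.** The numerical factors $1/4$ and $1/8$ cannot be lowered.

**Proposition 1** (Cases of equality). *Let $M>0$, and let $\gamma M$ be smaller than every entry of $\boldsymbol a$ and $\boldsymbol b$. If $m+n$ is even, some cost matrix with $\|C\|_\infty=M$ attains the upper bound in (2). If $m$ is even, the same holds for (3).*

The examples are in Appendix A.4. They play no role in the proofs of the theorems.

## 5 Related work

Besides the original proof, two standard techniques lead to Theorem 2 through an inequality like (1). We have not seen them written out for this theorem, but they give the shortest alternatives we know, so we include them in Table 1.

**Bounded potentials.** Blondel et al. (2018) bound optimal dual variables in the $1$-norm. One can instead invoke LP duality, apply two $c$-transforms to an optimal dual pair, and shift the result so that all its entries lie in $[-M/2,M/2]$. This gives (1). Such normalizations are classical (Villani, 2003), and we recall a bound with the constant $M/2$ from Chambolle and Contreras (2022). The argument is short once strong duality and dual attainment are granted. Ours needs neither.

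**Rounding.** The closest earlier statement is Lemma 1 of Jambulapati, Sidford and Tian (2019). It shows that the $1$-norm penalty with weight $2M$ is exact over matrices of unit mass. Their proof also starts from a minimizer. It then applies the rounding procedure of Altschuler, Weed and Rigollet (2017, Lemma 7), which rescales the rows, rescales the columns and adds a rank-one correction. The work lies in bounding the total displacement. We avoid both the construction and its analysis by choosing a minimizer of least mass, which is already a transportation plan.

| Route | Underlying tool | Further steps |
|---|---|---|
| Blondel et al. | Strong duality for OT and both relaxations | Dualize two auxiliary LPs and build a feasible point for each |
| Bounded potentials | Strong duality for OT, with attainment | Take two $c$-transforms, bound their range, shift, complete a square |
| Rounding | Three-stage rounding procedure | Check feasibility, bound the displacement, complete a square |
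| This paper | Existence of a minimum on a compact set | Lower one entry, raise one entry, complete a square |

*Table 1: What each route to Theorem 2 requires.*

**Partial and unbalanced OT.** Both of our perturbations have precedents. The fact that a total variation penalty allows one to restrict to sub-measures appears in Piccoli and Rossi (2014); see also Chizat et al. (2018, §5.1). Comparing the cost of moving leftover mass with a fixed reward underlies the treatment of partial transport by Caffarelli and McCann (2010). Korman, McCann and Seis (2015) use quadratic marginal penalties to derive duality itself. For Kullback–Leibler penalties, the gap to OT was studied by Fukunaga and Kasai (2022) and Nguyen et al. (2023).

**Regularized OT.** The reduction of Theorem 1 to bounding the regularizer over $\mathcal U(\boldsymbol a,\boldsymbol b)$ is that of Blondel et al., and the two comparison matrices in Appendix A.2 appear in their paper. They quote the entropy inequalities and the minimum-norm property from the literature. We obtain all four bounds from monotonicity and the textbook tangent inequality for convex functions.

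## 6 Conclusion

We proved the error bounds of Blondel et al. (2018) by elementary arguments in the primal. For the relaxed problems, the proof reduces to two single-entry perturbations and one scalar inequality, and it yields sharp constants. Since Lemma 1 does not involve $\Phi$, other separable penalties can be studied by changing only the scalar inequality.

## References

- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NIPS*, 2017.
- M. Blondel, V. Seguy and A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018. arXiv:1710.06276.
- L. Caffarelli and R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics*, 2010.
- A. Chambolle and J. P. Contreras. Accelerated Bregman primal-dual methods applied to optimal transport and Wasserstein barycenter problems. *SIAM Journal on Mathematics of Data Science*, 2022.
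- L. Chizat, G. Peyré, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. *Journal of Functional Analysis*, 2018. arXiv:1508.05216.
- T. Fukunaga and H. Kasai. On the convergence of semi-relaxed Sinkhorn with marginal constraint and OT distance gaps. arXiv:2205.13846, 2022.
- A. Jambulapati, A. Sidford and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. arXiv:1906.00618, 2019.
- J. Korman, R. McCann and C. Seis. An elementary approach to linear programming duality with application to capacity constrained transport. *Journal of Convex Analysis*, 2015. arXiv:1309.3022.
- Q. M. Nguyen, H. H. Nguyen, Y. Zhou and L. M. Nguyen. On unbalanced optimal transport: gradient methods, sparsity and approximation error. *JMLR*, 2023.
- B. Piccoli and F. Rossi. Generalized Wasserstein distance and its application to transport equations with source. *Archive for Rational Mechanics and Analysis*, 2014. arXiv:1206.3219.
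- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Fix $\lambda>M/2$ and let $F(T):=\langle T,C\rangle+\lambda\|\boldsymbol e(T)\|_1$ for $T\ge0$. Since $F$ is continuous and $F(T)\ge\lambda(|T|-1)$, its minimizers form a nonempty compact set. Let $S$ be a minimizer of least mass.

*No line of $S$ is overfull.* Otherwise, lower a positive entry of that line by a small $\varepsilon>0$. The absolute residual of the line drops by $\varepsilon$, that of the crossing line grows by at most $\varepsilon$, and $\langle S,C\rangle$ does not increase. This gives a minimizer of smaller mass, a contradiction.

*The mass of $S$ is at least $1$.* Otherwise, some row $i$ and some column $j$ are underfull. Raising $s_{i,j}$ by a small $\varepsilon>0$ changes $F$ by $(c_{i,j}-2\lambda)\varepsilon<0$, a contradiction.

Since $\boldsymbol a$ and $\boldsymbol b$ each sum to $1$, these two facts force $S\in\mathcal U(\boldsymbol a,\boldsymbol b)$. Thus, for every $T\ge0$,

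$$
\mathrm{OT}(\boldsymbol a,\boldsymbol b)\le\langle S,C\rangle=F(S)\le F(T).
$$

Letting $\lambda\downarrow M/2$ gives (1). $\square$

### A.2 Proof of Theorem 1

It suffices to show that $L\le\sum_{i,j}\varphi(t_{i,j})\le U$ for all $T\in\mathcal U(\boldsymbol a,\boldsymbol b)$. The theorem then follows by multiplying by $\gamma$, adding $\langle T,C\rangle$ and minimizing over $T$.

**Upper bound.** In both cases $\varphi(0)=0$ and $\varphi(t)/t$ is increasing for $t>0$. Since $t_{i,j}\le a_i$,

$$
\sum_{i,j}\varphi(t_{i,j})\le\sum_{i,j}t_{i,j}\frac{\varphi(a_i)}{a_i}=\sum_i\varphi(a_i).
$$

By symmetry, $\sum_j\varphi(b_j)$ is also an upper bound. The smaller of the two is $U$.

**Lower bound.** Let $q_{i,j}=a_ib_j$ for negative entropy and $q_{i,j}=\frac{a_i}n+\frac{b_j}m-\frac1{mn}$ for the squared $2$-norm. Then $Q$ has the same line sums as $T$, and $\sum_{i,j}\varphi(q_{i,j})=L$. The derivative $\varphi'(q_{i,j})$ equals $1+\log a_i+\log b_j$ in the first case and $q_{i,j}$ in the second, so it has the form $u_i+v_j$. A convex function lies above its tangents, and therefore

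$$
\sum_{i,j}\varphi(t_{i,j})\ge L+\sum_{i,j}(u_i+v_j)(t_{i,j}-q_{i,j})=L.
$$

Negative entries of $Q$ in the second case are harmless, because $t^2/2$ is convex on all of $\mathbb R$. $\square$

### A.3 Proof of Theorem 2

An optimal transportation plan is feasible for both relaxed problems and pays no penalty. This gives the lower bounds.

For the upper bounds, expanding $(|x|-\gamma M)^2\ge0$ gives

$$
\frac M2|x|\le\frac{x^2}{4\gamma}+\frac{\gamma M^2}4\qquad\text{for all }x\in\mathbb R. \tag{4}
$$

Applying (4) to the $m+n$ coordinates of $\boldsymbol e(T)$ in (1), we get

$$
\mathrm{OT}(\boldsymbol a,\boldsymbol b)\le\langle T,C\rangle+\frac1{4\gamma}\|\boldsymbol e(T)\|^2+\frac{\gamma(m+n)M^2}4
$$

for every $T\ge0$. Minimizing over $T$ proves (2).

If moreover $T^\top\mathbf 1_m=\boldsymbol b$, only the $m$ row coordinates of $\boldsymbol e(T)$ can be nonzero. Applying (4) to these, with $\gamma/2$ in place of $\gamma$, we get

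$$
\mathrm{OT}(\boldsymbol a,\boldsymbol b)\le\langle T,C\rangle+\frac1{2\gamma}\|T\mathbf 1_n-\boldsymbol a\|^2+\frac{\gamma mM^2}8.
$$

Minimizing over such $T$ proves (3). $\square$

### A.4 Proof of Proposition 1

Let $C$ equal $M$ on its first $k$ rows and $0$ elsewhere, with $1\le k\le m$ chosen below. Every transportation plan costs $M\sum_{i\le k}a_i$, so every matrix $T$ satisfies

$$
\langle T,C\rangle-\mathrm{OT}(\boldsymbol a,\boldsymbol b)=M\sum_{i\le k}e_i(T).
$$

Define $\boldsymbol\sigma\in\mathbb R^m$ by $\sigma_i=-1$ for $i\le k$ and $\sigma_i=1$ otherwise. By Theorem 2, it suffices to find a feasible $T$ whose objective lies below $\mathrm{OT}(\boldsymbol a,\boldsymbol b)$ by the claimed amount.

**Relaxed primal.** By symmetry, assume $m\ge n$, and take $k=(m+n)/2$. The vectors $\boldsymbol r=\boldsymbol a+\gamma M\boldsymbol\sigma$ and $\boldsymbol s=\boldsymbol b-\gamma M\mathbf 1_n$ are positive, and both sum to $1-n\gamma M$. They are thus the marginals of $T=\boldsymbol r\boldsymbol s^\top/(1-n\gamma M)$. The objective at $T$, minus $\mathrm{OT}(\boldsymbol a,\boldsymbol b)$, is

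$$
-k\gamma M^2+\frac{(m+n)(\gamma M)^2}{4\gamma}=-\frac{\gamma(m+n)M^2}4.
$$

**Semi-relaxed primal.** Take $k=m/2$. Then $\boldsymbol r=\boldsymbol a+\frac{\gamma M}2\boldsymbol\sigma$ lies in $\triangle^m$, so $T=\boldsymbol r\boldsymbol b^\top$ is feasible. The objective at $T$, minus $\mathrm{OT}(\boldsymbol a,\boldsymbol b)$, is

$$
-\frac{k\gamma M^2}2+\frac{m(\gamma M/2)^2}{2\gamma}=-\frac{\gamma mM^2}8.\qquad\square
$$
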